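\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Minimax Prediction with Inadequate Simulation Models\\ and Common Random Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stochastic simulation model that differs from the real system can be corrected with observations of that system. Zou and Zhang (2018) found, for two design points, that such observations can reverse the usual advice against common random numbers (CRN) in metamodeling. They also asked how the overall uncertainty behaves when the inputs of the model are themselves estimated. This paper determines the minimax prediction error under model discrepancy, observation errors, simulation errors and input uncertainty together. The answer is one formula, valid up to constant factors in the error and the sample sizes, in any dimension and for any smoothness. It covers independent sampling, full CRN, and arbitrary sequential allocation of seeds. It also gives the order of the best integrated mean squared error of stochastic kriging for periodic Mat\'ern and related kernels. The formula shows that real data remove the smooth part of the simulation error and of the input error while they correct the discrepancy. Without real data, full CRN never improves the order of the error. With real data it can lower the required simulation budget by a polynomial factor, and we identify the threshold at which it starts to help. A procedure that does not know the smoothness attains the optimum up to logarithmic terms.
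\end{abstract}

\section{Introduction}

Simulation metamodels allow decisions about a real system to be made without running an expensive simulation model at every candidate design. Stochastic kriging (SK) \citep{ANS} is the standard example. Its target is the response surface of the simulation model, which can differ from that of the real system for two reasons. The logic of the model may be wrong, which is called model discrepancy \citep{KO}. Its input distributions are also estimated from finite data, which is called input uncertainty \citep{BNX}. Observations of the real system carry information about both, but they are scarce and noisy.

\citet{ZZ} extended SK to a metamodel, SK-i, that combines simulation outputs with real observations. Their most unexpected finding concerns common random numbers (CRN), which are generally held to harm prediction \citep{ANS,CAN}. For two design points and one real observation, they proved that CRN helps when the observation error is small and hurts when it is large. For larger designs they had numerical evidence only. They closed by asking for the overall uncertainty when an inadequate model is also subject to input uncertainty.

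Both issues belong to one design problem. How accurately can the real system be predicted from $N$ simulation runs, $m$ input records and $\ell$ real observations, and how should random numbers be shared among the runs? We solve this problem up to constant factors.

The solution is easiest to describe for a target integrated mean squared error (IMSE) $\tau$. Expand all functions in an orthonormal basis. Let $T$ be the number of terms needed to approximate the simulated surface to accuracy $\tau$. Let $u$ be the number of coefficients that the real data can estimate to that accuracy. Let $c(t)$ be the variance of the simulation error beyond its first $t$ terms. Suppose that $u$ terms describe the discrepancy and that $T>u$. Then the necessary and sufficient number of runs is of order
\begin{equation}\label{eq:budgets}
\underbrace{T+\frac{T\,c(0)}{\tau}}_{\text{independent sampling}},\qquad
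\underbrace{T+\frac{T\,c(u)}{\tau}}_{\text{full CRN}},\qquad
\underbrace{T+\frac1\tau\Bigg(\sum_{t=0}^{T-1}\sqrt{\frac{c(t\vee u)}{t+1}}\Bigg)^2}_{\text{any allocation of seeds}},
\end{equation}
where $t\vee u=\max(t,u)$. The number of input records needed is of order $1+e(u)/\tau$, where $e$ is the analogue of $c$ for the input error. The reason $u$ appears is that an error shared across design points acts as additional discrepancy, and the real data correct it together with the true discrepancy.

Several lines of work are close to ours. Without real data, seeds can be shared profitably through multilevel Monte Carlo for parametric integration. This method is due to \citet{HS}, who also proved lower bounds for smooth integrands. \citet{RS} brought it to metamodeling; see also \citet{HNTW} and \citet{SU}. Our nested design is of this type, and we claim no novelty for it when $\ell=0$. In functional data analysis, \citet{CY} found the minimax rates for a mean curve, and \citet{CKP} extended them to a target mean that differs from a source mean by a smoother function. The latter is the closest minimax theory we know, and it differs from ours in two ways. First, its designs are prescribed and its measurements of the curves contain white noise. Second, the source and target errors enter its rates as separate terms, so $n$ source curves contribute $1/n$ however accurate the target data are. In our setting $n$ seeds contribute $c(u)/n$, and this interaction decides whether CRN is useful.

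This paper makes three contributions. First, we determine the minimax IMSE with all the sources of error present (Theorem~\ref{thm:main}). The upper bounds use only second moments of the simulation output. The lower bounds hold for all sequential procedures, including those that select seeds by comparing their outputs with the real data. The same formula gives the optimal IMSE in the Gaussian SK-i model (Theorem~\ref{thm:gauss}). This answers the closing question of \citet{ZZ}, with uncertainty measured by the order of the IMSE.

Second, we give a single procedure that attains the optimum up to logarithmic terms without knowing the smoothness or the quality of the simulation model (Theorem~\ref{thm:adapt}).

Third, we determine when CRN improves the order of the error. With $k$ design points, the criterion is $c(u)/c(0)<T/k$ (Corollary~\ref{cor:criterion}). It contains the classical advice, which is the case $u=0$, and it extends the reversal found by Zou and Zhang to designs of any size.

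We state the main result in \S\ref{sec:model} and prove it in \S\ref{sec:analysis}. Unknown parameters are treated in \S\ref{sec:unknown}, and the consequences for CRN in \S\ref{sec:crn}. Concluding remarks are in \S\ref{sec:conclusion}, and three proofs are deferred to the appendices.

\section{Model Formulation}\label{sec:model}

\subsection{Simulation Outputs, Input Data and Real Observations}

The design space is a probability space $(\mathfrak X,\mu)$, and $\|\cdot\|$ is the norm of $L^2(\mu)$. A simulation model is a measurable function $y(x;\xi,\omega)$. Here $\xi$ is an \emph{input record}, meaning the real-world data that drive one run, and $\omega$ is an independent \emph{seed}. We assume $\E y(x;\xi,\omega)^2<\infty$ for every $x$. Define
\[
\Y(x)=\E\,y(x;\xi,\omega),\qquad \epsilon=y-\Y,\qquad \eta=\E[\epsilon\mid\xi].
\]
Thus $\epsilon$ is the simulation error, and $\eta$ is the part of it that is due to the input. As in \citet{ZZ}, the response surface of the real system is
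\[
\Z(x)=\rho\,\Y(x)+\delta(x),
\]
where $\delta$ is the discrepancy. Until \S\ref{sec:unknown}, $\rho$ is known and absorbed into $y$, so that $\rho=1$.

We have $m\ge1$ i.i.d.\ records $\xi_1,\dots,\xi_m$ and unlimited i.i.d.\ seeds $\omega_1,\omega_2,\dots$. A \emph{run} $(x,i,j)$ returns $y(x;\xi_i,\omega_j)$. An \emph{observation} at $x$ returns $\Z(x)+\zeta$, where $\zeta$ is a fresh $N(0,\sigma^2)$ variable and $\sigma\ge0$.

A \emph{procedure} chooses runs and observations one at a time, in any order, using all earlier results and auxiliary randomization. It refers to records and seeds by their labels. It makes at most $\ell\ge0$ observations and returns a predictor $\widehat\Z$. Its runs are restricted to one of three design classes $\cD$:
\begin{itemize}
\item $\cI(k,n)$, independent sampling: at most $kn$ runs at no more than $k$ points, with no seed used twice;
\item $\cC(k,n)$, full CRN: at most $kn$ runs at no more than $k$ points, with at most $n$ seeds;
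\item $\cA(N)$, arbitrary allocation: at most $N$ runs.
\end{itemize}
The size $|\cD|$ is $k$ in the first two classes and $N$ in the third. We write $K\cD$ for the class whose size is multiplied by $K$.

\subsection{The Minimax Prediction Error}

\begin{assumption}\label{asp:basis}
The known functions $\phi_1\equiv1,\phi_2,\dots$ are orthonormal in $L^2(\mu)$, and $\sum_{i\le t}\phi_i(x)^2\le\kappa t$ for all $x$ and $t$.
\end{assumption}

The trigonometric basis of $[0,1]^d$ qualifies with $\kappa=2$, in any dimension and with the nonzero frequencies in any order. Let $V_t$ be the span of $\phi_1,\dots,\phi_t$, with $V_0=\{0\}$. Let $Q_t$ be the orthogonal projection onto the complement of $V_t$. Fix four nonnegative, nonincreasing sequences $a,b,c,e$ with $e\le c$, which we call \emph{profiles}.

\begin{assumption}\label{asp:profiles}
For every integer $t\ge0$,
\[
\|Q_t\Y\|^2\le a(t),\qquad \|Q_t\delta\|^2\le b(t),\qquad \E\|Q_t\epsilon\|^2\le c(t),\qquad \E\|Q_t\eta\|^2\le e(t).
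\]
\end{assumption}

The simulation errors may be heteroskedastic and non-normal, and the sample paths may be discontinuous. The profiles need not tend to zero. Taking $e=0$ removes input uncertainty. The minimax error is
\[
R(\cD,\ell)=\inf_{\text{procedures}}\ \sup\ \E\|\widehat\Z-\Z\|^2,
\]
where the supremum is over all simulation models (including the laws of $\xi$ and $\omega$) and all discrepancies that satisfy Assumption~\ref{asp:profiles}.

For integers $u\ge0$ and $T\ge1$, define
\[
\Psi_{\cI(k,n)}(u,T)=\frac{T\,c(0)}{kn},\qquad
\Psi_{\cC(k,n)}(u,T)=\frac{c(u)}{n},\qquad
\Psi_{\cA(N)}(u,T)=\frac1N\Bigg(\sum_{t=0}^{T-1}\sqrt{\frac{c(t\vee u)}{t+1}}\Bigg)^2.
\]
With the convention $0/0=0$, let
\begin{equation}\label{eq:Phi}
\Phi(\cD,\ell)=\min_{0\le u\le\ell}\left\{\frac{\sigma^2u}{\ell}+b(u)+\min\left[a(u),\ \frac{e(u)}{m}+\min_{1\le T\le|\cD|}\big(a(T)+\Psi_\cD(u,T)\big)\right]\right\}.
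\end{equation}

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{asp:basis} holds, and let $K=\lceil2600\kappa\rceil$. For all profiles, all three design classes, and all $\ell\ge0$, $m\ge1$ and $\sigma\ge0$,
\[
R(K\cD,K\ell)\le K\,\Phi(\cD,\ell)\qquad\text{and}\qquad R(\cD,\ell)\ge K^{-1}\Phi(K\cD,K\ell).
\]
The upper bound is attained by a linear predictor on a randomized design that is drawn before any output is seen.
\end{theorem}

In \eqref{eq:Phi}, the real data estimate $u$ coefficients and the simulation supplies the rest, up to the $T$th. The terms $\sigma^2u/\ell$, $b(u)$, $e(u)/m$, $a(T)$ and $\Psi_\cD$ come, respectively, from the observation errors, the discrepancy, the input data, the unresolved part of the response surface, and the simulation errors. The alternative $a(u)$ corresponds to ignoring the simulation model. The sample sizes are rescaled in the theorem because a profile may drop abruptly. We have not tried to optimize $K$.

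\section{Analysis of the Minimax Error}\label{sec:analysis}

\subsection{Experiment Design and the Upper Bound}\label{sec:upper}

We use a randomized least-squares fit of \citet{CD}, which is based on the barrier method of \citet{BSS}. Appendix~\ref{app:ls} proves the version we need.

\begin{lemma}\label{lem:ls}
Let $r\ge1$, and let $V\subset L^2(\mu)$ have dimension at most $r$. There are $4r$ random points and a random linear map $L$, from values at these points to $V$, with the following properties.
\begin{enumerate}
\item[(i)] $Lf=f$ for $f\in V$, and $\E\|f-Lf\|^2\le9\dist^2(f,V)$ for $f\in L^2(\mu)$.
\item[(ii)] Let $L$ be applied to independent centered errors whose variance at $x$ is $q(x)$. If $q\equiv\sigma^2$, then given the points the result has covariance at most $(2\sigma^2/r)I$ on $V$. If $V=V_T$, its expected squared norm is at most $(16\kappa T/r)\int q\,d\mu$.
\end{enumerate}
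\end{lemma}

If $L$ is the fit for $V_t$, then
\begin{equation}\label{eq:filter}
\E\|Q_u(f-Lf)\|^2\le9\|Q_{u\vee t}f\|^2,\qquad \E\|Q_uLf\|^2\le20\|Q_uf\|^2.
\end{equation}
Indeed, $Q_uL=0$ when $t\le u$. When $t>u$, apply (i) and $\|f+g\|^2\le2\|f\|^2+2\|g\|^2$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Fix $0\le u\le\ell$ and $1\le T\le|\cD|$.

\emph{Step 1: the inputs.} A \emph{replication} consists of a fresh seed and a record drawn uniformly from $\xi_1,\dots,\xi_m$. Given the records, replications produce i.i.d.\ sample paths $\widetilde\Y+\tilde\epsilon$, where $\widetilde\Y=\Y+m^{-1}\sum_i\eta(\cdot\,;\xi_i)$ and $\tilde\epsilon$ is centered. For all $t$,
\begin{equation}\label{eq:tilde}
\E\|Q_t(\widetilde\Y-\Y)\|^2\le\frac{e(t)}m,\qquad \E\|Q_t\widetilde\Y\|^2\le a(t)+\frac{e(t)}m,\qquad \E\|Q_t\tilde\epsilon\|^2\le c(t).
\end{equation}
The last bound holds because a replication has the unconditional law of $y$, and conditional centering does not increase second moments.

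\emph{Step 2: the simulation.} In each class we construct $\widehat\Y=L\widetilde\Y+U$. Here $L$ is a fit for some $V_t$ with $t\ge T$, and $U$ is centered given the records and the design points. By \eqref{eq:filter} and \eqref{eq:tilde}, any such estimator satisfies
\begin{equation}\label{eq:sim}
\E\|Q_u(\widehat\Y-\Y)\|^2\le\frac{20\,e(u)}m+18\,a(T)+\E\|Q_uU\|^2.
\end{equation}

For $\cI(k,n)$ and $\cC(k,n)$, take the fit for $V_T$ with $r=k$, and apply it to the average of $n$ outputs at each of its $4k$ points. If every run has its own replication, Lemma~\ref{lem:ls}(ii) gives $\E\|U\|^2\le16\kappa\Psi_\cI$. If the same $n$ replications are used at all points, \eqref{eq:filter} gives $\E\|Q_uU\|^2\le20\Psi_\cC$.

For $\cA(N)$ we use a nested design. Put $t_j=2^j-1$ and $L_0=0$, and for $j\ge1$ let $L_j$ be a fit for $V_{t_j}$ with $r=t_j$. At level $j$, run $n_j$ fresh replications at the points of both $L_j$ and $L_{j-1}$. This takes at most $12\cdot2^{j-1}n_j$ runs. Let $\bar y_j$ be the average path, let $h$ be the least index with $t_h\ge T$, and set
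\begin{equation}\label{eq:levels}
D_j=(L_j-L_{j-1})\bar y_j,\qquad \widehat\Y=D_1+\dots+D_h.
\end{equation}
The conditional means telescope to $L_h\widetilde\Y$. Write $c_j=c(t_{j-1}\vee u)$. We have $\E\|Q_u(L_j-L_{j-1})\tilde\epsilon\|^2\le36c_j$. For $t_{j-1}\le u$ this follows from $Q_uL_{j-1}=0$ and \eqref{eq:filter}. For $t_{j-1}>u$ it follows from Lemma~\ref{lem:ls}(i), applied to both fits. The levels are conditionally independent, so
\begin{equation}\label{eq:var}
\E\|Q_uU\|^2\le36\sum_{j\le h}\frac{c_j}{n_j}.
\end{equation}
For $j\ge2$ there are $2^{j-2}$ integers $t\in(t_{j-2},t_{j-1}]$. Each satisfies $t<T$ when $j\le h$, and $c(t\vee u)/(t+1)\ge c_j/2^{j-1}$. Using also the term $t=0$ for $j=1$, we get
\begin{equation}\label{eq:B}
B:=\sum_{j\le h}\sqrt{2^{j-1}c_j}\le2\sqrt{N\Psi_\cA(u,T)}.
\end{equation}
Choose $n_j=1+\lfloor NB^{-1}\sqrt{c_j/2^{j-1}}\rfloor$, or $n_j=1$ if $B=0$. Then $\E\|Q_uU\|^2\le36B^2/N\le144\Psi_\cA$. The number of runs is at most $12(2^h+N)\le36N$, since $2^{h-1}\le T\le N$.

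\emph{Step 3: the real data.} If $u=0$, return $\widehat\Z=\widehat\Y$. Otherwise let $L'$ be an independent fit for $V_u$ with $r=\ell$. Take observations $z$ at its $4\ell$ points and return $\widehat\Z=\widehat\Y+L'(z-\widehat\Y)$. By Lemma~\ref{lem:ls},
\[
\E\|\widehat\Z-\Z\|^2\le9\,\E\|Q_u(\Z-\widehat\Y)\|^2+\frac{2\sigma^2u}\ell
\le18\,b(u)+18\,\E\|Q_u(\widehat\Y-\Y)\|^2+\frac{2\sigma^2u}\ell.
\]
Now insert \eqref{eq:sim}. Taking $\widehat\Y=0$ instead gives the alternative $a(u)$ in \eqref{eq:Phi}. Every constant is at most $K$, and we minimize over $u$ and $T$.
\end{proof}

\subsection{The Lower Bound}\label{sec:lower}

The upper bound uses real data only for the first $u$ coefficients. We must show that no interplay between the data sources does better. The idea is to spread the unknown surface thinly enough that the real data cannot resolve it, and then to match the simulation errors to that spread.

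\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
\emph{Step 1: four cases.} Let $\tau=\Phi(K\cD,K\ell)/100$, which we may assume positive. Put
\[
u=\lfloor K\ell\min(1,\tau/\sigma^2)\rfloor,\qquad T=\inf\{t:a(t)\le48\tau\}\in[0,\infty].
\]
Then $u\le K\ell$ and $\sigma^2u/(K\ell)\le\tau$. One of the following cases holds, since otherwise \eqref{eq:Phi} would give $\Phi(K\cD,K\ell)\le99\tau$:
\begin{enumerate}
\item $b(u)>48\tau$;
\item $T>u$ and $T>K|\cD|$;
\item $T>u$ and $e(u)>m\tau$;
\item $u<T<\infty$ and $\Psi_{K\cD}(u,T)>\tau$.
\end{enumerate}

\emph{Step 2: Gaussian instances.} In each case we take $\Z=\sum_{i\le r}\theta_i\phi_i$ with $\theta\sim N(0,\Lambda)$ and $\Lambda=\diag(p_1,\dots,p_r)$, where
\begin{equation}\label{eq:prior}
p_1\ge\dots\ge p_r>0,\qquad \sum_ip_i=\tau,\qquad p_1\le\frac\tau{u+1}.
\end{equation}
In Case 1, $r=u+1$, $y=0$ and $\delta=\Z$. In the other cases $r\le T$, $\delta=0$ and
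\[
y=\Z+\sum_{i\le r}\sqrt{\nu_i}\,g_i\phi_i,
\]
where the standard normal vector $g$ is either the record or the seed.

Every output is then a linear functional of a Gaussian vector. By induction over the queries, the posterior is Gaussian, and its covariance is the one obtained if the realized queries had been fixed in advance \citep[cf.][Chapter 6]{TWW}. So the Bayes risk of any procedure is at least the infimum, over fixed designs, of the trace of the posterior covariance of $\theta$. For a fixed design we may condition on the runs first.

Write $\phi=(\phi_1(x),\dots,\phi_r(x))^\top$. Summation by parts and Assumption~\ref{asp:basis} give $\phi^\top\Lambda\phi\le\kappa\tau$. Suppose the current covariance is $\Sigma\preceq\Lambda$. Then learning $\Z(x)$ with an independent error of variance $v\ge0$ lowers the trace by
\begin{equation}\label{eq:drop}
\frac{|\Sigma\phi|^2}{v+\phi^\top\Sigma\phi}\le p_1\frac{\phi^\top\Sigma\phi}{v+\phi^\top\Sigma\phi}\le p_1\min\left(1,\frac{\kappa\tau}v\right).
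\end{equation}
Since $u+1>K\ell\min(1,\tau/\sigma^2)$, the $\ell$ real observations together lower the trace by at most $\kappa\tau/K\le\tau/16$, whatever runs were made.

\emph{Step 3: the runs leave trace at least $\tau/2$.} We take $p_i=\tau/r$ except in Case 4 for $\cA(N)$.

In \emph{Case 1} the runs carry no information.

In \emph{Case 2} take $r=(u\vee K|\cD|)+1$ and $\nu=0$. The runs reveal at most $|\cD|$ values of $\Z$. By \eqref{eq:drop} they lower the trace by at most $\tau/K$.

In \emph{Case 3} take $r=u+1$ and $\nu_i=e(u)/r$, and let $g$ be the record. Then $\epsilon=\eta$, and the bounds on both in Assumption~\ref{asp:profiles} hold. Even if all $m$ sample paths are revealed, the trace is $r\,(r/\tau+mr/e(u))^{-1}\ge\tau/2$.

In \emph{Case 4}, $g$ is the seed, so $\eta=0$. For $\cC(k,n)$ we have $c(u)>n\tau$. The argument of Case 3 applies with $c$ and $n$ in place of $e$ and $m$.

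For $\cI(k,n)$ we have $Tc(0)>Kkn\tau$. Take $r=T$, $\nu_1=c(0)$ and $\nu_i=0$ for $i>1$. Since $\phi_1\equiv1$ and no seed is reused, each run has an independent error of variance $c(0)$. By \eqref{eq:drop} the runs lower the trace by at most $kn(\tau/T)\kappa\tau/c(0)\le\kappa\tau/K$.

For $\cA(N)$, put $\bar c(t)=c(t\vee u)$ for $t<T$ and $\bar c(T)=0$. Define
\[
\nu_i=\sum_{s=i}^T\frac{\bar c(s-1)-\bar c(s)}s\quad(1\le i\le T),\qquad \Gamma=\sum_{i\le T}\sqrt{\nu_i}.
\]
The $\nu_i$ are nonincreasing, $\nu_1=\dots=\nu_{u+1}$, and summation by parts gives
\begin{equation}\label{eq:abel}
\bar c(t-1)=t\nu_t+\sum_{s>t}\nu_s\qquad(1\le t\le T).
\end{equation}
Hence $\sum_{s>t}\nu_s\le c(t)$ for all $t$, as Assumption~\ref{asp:profiles} requires.

We next bound $\Gamma$ from below by a form of Stechkin's inequality. Write the sequence $(\sqrt{\nu_s})_s$ as $\sum_{q\le T}\Delta_q\mathbf 1\{s\le q\}$ with $\Delta_q\ge0$. By \eqref{eq:abel}, $\sqrt{\bar c(t-1)}$ is a Euclidean seminorm of this sequence. The same seminorm of $\mathbf 1\{s\le q\}$ equals $\sqrt q$ if $q\ge t$ and $0$ otherwise. The triangle inequality gives
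\[
\sum_{t=1}^T\sqrt{\frac{\bar c(t-1)}t}\le\sum_{q\le T}\Delta_q\sqrt q\sum_{t\le q}t^{-1/2}\le2\sum_{q\le T}q\Delta_q=2\Gamma.
\]
Since $\Psi_{K\cD}(u,T)>\tau$, it follows that $4\Gamma^2>KN\tau$.

Let $r$ be the last index with $\nu_r>0$, and take $p_i=\tau\sqrt{\nu_i}/\Gamma$. Then \eqref{eq:prior} holds because $\Gamma\ge(u+1)\sqrt{\nu_1}$. Put $\Omega=\diag(\nu_1,\dots,\nu_r)$. If seed $j$ is used in $N_j$ runs, these runs reveal $\Pi_j(\Omega^{-1/2}\theta+g^{(j)})$ for an orthogonal projection $\Pi_j$ of rank at most $N_j$. So the posterior precision is $\Lambda^{-1}+\Omega^{-1/2}H\Omega^{-1/2}$, where $H=\sum_j\Pi_j$ has trace at most $N$. We use $(M^{-1})_{ii}\ge1/M_{ii}$ for positive definite $M$, and then Cauchy--Schwarz. The posterior trace is at least
\[
\sum_i\left(\frac1{p_i}+\frac{H_{ii}}{\nu_i}\right)^{-1}\ge\frac{\tau^2}{\sum_i(p_i+p_i^2H_{ii}/\nu_i)}\ge\frac{\tau}{1+N\tau/\Gamma^2}\ge\frac\tau2.
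\]

\emph{Step 4: truncation.} By Steps 2 and 3, every procedure has Bayes risk at least $7\tau/16$. The instances with $|\theta|^2\le48\tau$ satisfy Assumption~\ref{asp:profiles}. This is because $b(t)>48\tau$ for $t<r$ in Case 1, and $a(t)>48\tau$ for $t<r$ in the other cases. Project the predictor onto the ball $\{f\in V_r:\|f\|^2\le48\tau\}$, which does not increase its loss on those instances. On the remaining instances the loss is now at most $4|\theta|^2$, and they contribute at most
\[
4\,\E|\theta|^4/(48\tau)\le\tau/4,
\]
since $\E|\theta|^4\le3\tau^2$. Therefore $R(\cD,\ell)\ge3\tau/16\ge\Phi(K\cD,K\ell)/K$.
\end{proof}

The lower bound remains true if the procedure may read the records, fit an input model, and drive the simulation with inputs of its own choice. The instance in Case 3 can be realized with a record $\xi\sim N(\theta,\diag(\nu))$ and the known model $y=\sum_i\xi^{(i)}\phi_i$, and we revealed all the records. The other instances ignore the input.

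\subsection{The SK-i Metamodel}

We now replace the worst case by the Gaussian model of \citet{ZZ}, with known trends subtracted and an input term added. Let $\Y$, $\delta$, $\eta_1,\dots,\eta_m$ and $\chi_1,\chi_2,\dots$ be independent centered Gaussian random fields with finite integrated variance. The $\eta_i$ have a common law, and so do the $\chi_j$. The run $(x,i,j)$ returns $\Y(x)+\eta_i(x)+\chi_j(x)$. On a fixed design the posterior mean of $\Z$ is the SK-i predictor.

Let $a(t),b(t),c(t),e(t)$ be the sums of all but the $t$ largest covariance eigenvalues of $\Y,\delta,\chi_1,\eta_1$, respectively, and assume $e\le c$. Let $R^{\mathrm G}(\cD,\ell)$ be the infimum of $\E\|\widehat\Z-\Z\|^2$ over all procedures in this model.

\begin{theorem}\label{thm:gauss}
\begin{enumerate}
\item[(i)] For arbitrary covariance functions and for the classes $\cC$ and $\cA$, $R^{\mathrm G}(K\cD,K\ell)\le K\Phi(\cD,\ell)$ with an absolute constant $K$.
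\item[(ii)] Suppose Assumption~\ref{asp:basis} holds and each field has the form $\sum_i\sqrt{\lambda_i}g_i\phi_i$, with independent standard normal $g_i$. Suppose each of the four sequences $\lambda$ is nonincreasing and satisfies $\sum_{j\ge i}\lambda_j\le Ai\lambda_i$ for all $i$, where $A\ge1$. Then both inequalities of Theorem~\ref{thm:main} hold for $R^{\mathrm G}$ in all three classes, with $K$ depending only on $\kappa$ and $A$.
\end{enumerate}
The upper bounds are attained by the SK-i predictor on a fixed design.
\end{theorem}

The proof is in Appendix~\ref{app:gauss}. Part (ii) covers isotropic periodic Mat\'ern and squared exponential kernels on $[0,1]^d$, with different parameters for the four fields. A Mat\'ern field of smoothness $s$ has $\lambda_i\asymp i^{-1-2s/d}$, so its profile is of order $(1+t)^{-2s/d}$.

\section{Unknown Parameters}\label{sec:unknown}

The designs in \S\ref{sec:upper} depend on the profiles and on $\rho$, which are rarely known. The next result removes this dependence. The procedure splits the simulation budget equally over the levels in \eqref{eq:levels}. It then regresses the real data on the level increments and the basis functions, with blockwise shrinkage in the spirit of \citet{Cai}. Appendix~\ref{app:adapt} gives the details and the proof.

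\begin{theorem}\label{thm:adapt}
Let $N,\ell\ge1$ and $J=\lceil\log_2(N+1)\rceil$. There is a procedure, depending only on $N,\ell,m,\sigma$ and the basis, that uses at most $36N$ runs and $4(\ell+J)$ observations and has the following property. Let $\Z\in L^2(\mu)$ be arbitrary, and let $a,c,e$ be any profiles for which the bounds on $\Y,\epsilon,\eta$ in Assumption~\ref{asp:profiles} hold. Then for all $\rho\in\mathbb R$, $0\le u\le\ell$ and $1\le T\le N$,
\[
\E\|\widehat\Z-\Z\|^2\le K\left\{\frac{\sigma^2(u+\log(2N\ell))}\ell+\|Q_u(\Z-\rho\Y)\|^2+\rho^2\left(\frac{e(u)}m+a(T)+J\,\Psi_{\cA(N)}(u,T)\right)\right\},
\]
where $K$ is an absolute constant.
\end{theorem}

Compared with \eqref{eq:Phi}, the price is a factor $J$ in the simulation term and an additive term $\sigma^2\log(2N\ell)/\ell$. The choice $\rho=0$ shows that a poor simulation model costs no more than this additive term, relative to the bound for the real data alone.

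\section{Effect of Common Random Numbers}\label{sec:crn}

\subsection{A General Criterion}

For a target $\tau>0$, define
\[
u=\lfloor\ell\min(1,\tau/\sigma^2)\rfloor,\qquad T=\inf\{t:a(t)\le\tau\}.
\]
Call the resources \emph{sufficient for $\tau$} if $b(u)\le\tau$ and either $T\le u$ or
\begin{equation}\label{eq:suff}
m\ge e(u)/\tau,\qquad |\cD|\ge T,\qquad \Psi_\cD(u,T)\le\tau.
\end{equation}

\begin{corollary}\label{cor:criterion}
If $(\cD,\ell)$ is sufficient for $\tau$, then $R(K\cD,K\ell)\le5K\tau$. If $(K\cD,K\ell)$ is not sufficient for $\tau$, then $R(\cD,\ell)\ge\tau/K$. The same holds for $R^{\mathrm G}$ under the conditions of Theorem~\ref{thm:gauss}(ii).
\end{corollary}

\begin{proof}
Sufficiency gives $\Phi\le5\tau$ directly. Conversely, suppose $\Phi\le\tau$. The minimizing $u$ in \eqref{eq:Phi} is at most the one defined above. If the simulation alternative is the minimizing one, its $T$ is at least the one defined above. The profiles and $\Psi_\cD$ are nonincreasing in $u$, and $\Psi_\cD$ is nondecreasing in $T$, so the resources are sufficient. Now apply Theorem~\ref{thm:main} or~\ref{thm:gauss}.
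\end{proof}

Suppose $T>u$, so that simulation is needed, and fix $k\ge T$ design points. By \eqref{eq:suff}, the required number of replications is $Tc(0)/(k\tau)$ under independent sampling and $c(u)/\tau$ under full CRN. Up to the constants in Corollary~\ref{cor:criterion}, CRN is therefore the better choice exactly when
\begin{equation}\label{eq:criterion}
\frac{c(u)}{c(0)}<\frac Tk.
\end{equation}
The left side is the fraction of the simulation variance that the real data cannot resolve. The right side is the fraction of the design needed to resolve the response surface. Without real data $u=0$, and \eqref{eq:criterion} always fails, which is the classical advice. Since $u$ increases as $\sigma^2$ decreases, \eqref{eq:criterion} holds below a single threshold in $\sigma^2$, if it holds at all. This is the large-design counterpart of Theorem 4 of \citet{ZZ}.

Minimizing the number of runs subject to \eqref{eq:suff} gives the three budgets in \eqref{eq:budgets}. In particular, when $k$ is chosen well, full CRN is never worse in order than independent sampling. If $c(u)\le\tau$, a single replication suffices, however large the variance $c(0)$ may be.

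\subsection{Illustration}

We first show both signs of the effect at one design size. Let $a(t)\asymp c(t)\asymp(1+t)^{-1}$, as for exponential covariances in one dimension. Let $e=0$, and let the discrepancy be an unknown constant, so that $b(0)=1$ and $b(t)=0$ for $t\ge1$. Take $k=\ell=n^2$ and $n^{-1/2}\le\sigma\le n^{1/4}$. For independent sampling, \eqref{eq:Phi} is minimized in order by $u=1$ and $T\asymp n^{3/2}$, with value $n^{-3/2}$. For full CRN it is minimized by $u\asymp\sqrt n/\sigma$ and $T=k$, with value $\sigma n^{-3/2}$. Constant rescalings of $k$ and $\ell$ do not change these orders. Hence
\[
\frac{R(\cC(k,n),\ell)}{R(\cI(k,n),\ell)}\asymp\sigma.
\]
Depending only on the observation error, CRN can lower the error by a factor $n^{1/2}$ or raise it by a factor $n^{1/4}$.

Next we compare the classes when each is allowed its best design.

\begin{corollary}\label{cor:rates}
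Let $a(t),b(t),c(t),e(t)$ have orders $(1+t)^{-\alpha},(1+t)^{-\beta},(1+t)^{-\gamma},(1+t)^{-\gamma'}$, where $\beta>\alpha>0$ and $\gamma'\ge\gamma>0$. Fix $\sigma>0$, let $\ell\to\infty$, and put $\tau=\ell^{-\beta/(1+\beta)}$. No amount of simulation or input data gives a minimax error of smaller order than $\tau$. The error is $O(\tau)$ if and only if $m\gtrsim1+\tau^{\gamma'/\beta-1}$ and the number of runs is at least of the order in Table~\ref{tab:rates}.
\end{corollary}

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
Design & Number of runs\\
\midrule
Independent sampling & $\tau^{-1/\alpha-1}$\\
Full CRN & $\tau^{-1/\alpha}\,(1+\tau^{\gamma/\beta-1})$\\
Arbitrary allocation, $\gamma<1$ & $\tau^{-1/\alpha}+\tau^{-1-(1-\gamma)/\alpha}$\\
Arbitrary allocation, $\gamma=1$ & $\tau^{-1/\alpha}+\tau^{-1}\log^2(1/\tau)$\\
Arbitrary allocation, $\gamma>1$ & $\tau^{-1/\alpha}+\tau^{-1+(\gamma-1)/\beta}$\\
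\bottomrule
\end{tabular}
\caption{Simulation Budgets That Reach the Best Attainable Error $\tau$.}\label{tab:rates}
\end{table}

\begin{proof}
The first claim follows from $\min_u\{\sigma^2u/\ell+b(u)\}\asymp\tau$. At any fixed multiple of $\tau$ we have $u\asymp\tau^{-1/\beta}$ and $T\asymp\tau^{-1/\alpha}\gg u$. The sum in \eqref{eq:budgets} has order $T^{(1-\gamma)/2}$, $\log(T/u)$ or $u^{(1-\gamma)/2}$ according as $\gamma<1$, $\gamma=1$ or $\gamma>1$. Substitute these orders into \eqref{eq:suff} and apply Corollary~\ref{cor:criterion}.
\end{proof}

Thus full CRN saves a polynomial factor over independent sampling for every $\gamma>0$ in this regime. For example, take $d=2$, Mat\'ern smoothness $5/2$ for the discrepancy, and smoothness $3/2$ for the other three fields. The three budgets are $\tau^{-5/3}$, $\tau^{-16/15}$ and $\tau^{-4/5}$, and $\tau^{-2/5}$ input records are needed. For an adequate model without real data, the corresponding figures are $\tau^{-5/3}$, $\tau^{-5/3}$, $\tau^{-1}$ and $\tau^{-1}$.

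Corollary~\ref{cor:rates} also holds when the real observations cannot be designed and their locations $x_s$ are i.i.d.\ from $\mu$. The lower bound covers this case. For the upper bound, replace $L'(z-\widehat\Y)$ by the element of $V_u$ with coefficients $\ell^{-1}\sum_s(z_s-\widehat\Y(x_s))\phi_i(x_s)$. Its variance is at most $\kappa u(\sigma^2+\E\|\Z-\widehat\Y\|^2)/\ell$. For these profiles $\E\|\Z-\widehat\Y\|^2$ is bounded, by \eqref{eq:sim} and the variance bounds of \S\ref{sec:upper} applied with $Q_0$ in place of $Q_u$.

\section{Conclusions}\label{sec:conclusion}

We have determined the order of the best prediction error for a real system when simulation runs, input data and real observations are all limited. The real observations do more than estimate the discrepancy. They also remove the first $u$ components of the input error, and of any simulation error that is shared across design points. This explains why CRN can help an inadequate model, and it shows how much.

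Three questions remain open. Our results hold up to constants, so they do not decide the sign of the CRN effect when the two sides of \eqref{eq:criterion} are comparable. The Gaussian lower bound requires the fields to have common eigenfunctions in a common order, and other configurations may allow smaller errors. Finally, we do not know whether the logarithmic terms in Theorem~\ref{thm:adapt} can be removed by sequential allocation.

\appendix

\section{Proof of Lemma~\ref{lem:ls}}\label{app:ls}

If $V=\{0\}$, take $L=0$. Otherwise let $\psi(x)$ be the vector of an orthonormal basis of $V$, so that $\int\psi\psi^\top d\mu=I$. Let $M$ be positive definite with $\tr M^{-1}\le1/2$, so that $M\succeq2I$. Put $X=M^{-1}$ and $P=(M-I)^{-1}=X+XP$, and define
\[
\Delta=\tr(XP)=\tr P-\tr X>0,\qquad \pi(x)=\Delta^{-1}\psi^\top P^2\psi-\psi^\top P\psi.
\]
By Cauchy--Schwarz, $\Delta^2\le\tr X\cdot\tr(XP^2)\le\tr(XP^2)$. Hence $\tr P^2=\Delta+\tr(XP^2)\ge\Delta+\Delta^2$, and
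\[
\int\pi\,d\mu\ge1+\Delta-\tr P=1-\tr X\ge\tfrac12.
\]
So $\pi\mathbf 1\{\pi\ge1/4\}$ has integral at least $1/4$. Draw $x$ with density proportional to this function, and replace $M$ by the positive definite matrix $M-I+\psi(x)\psi(x)^\top/\pi(x)$. By the Sherman--Morrison formula, the trace of the new inverse is $\tr P-\Delta=\tr X$, so the step can be repeated. Also $1/\pi(x)\le4$, and $\E[f(x)/\pi(x)]\le4\int f\,d\mu$ for $f\ge0$.

Start from $M=2rI$ and take $4r$ steps. Give the point $x_s$ of step $s$ the weight $w_s=1/(2r\pi_s(x_s))$. The final matrix is positive definite, so
\[
G:=\sum_sw_s\psi(x_s)\psi(x_s)^\top\succeq I,\qquad w_s\le\frac2r,\qquad \E\sum_sw_sf(x_s)\le8\int f\,d\mu\quad(f\ge0).
\]
Let $L$ be the weighted least-squares fit, which reproduces $V$. Let $g$ be the component of $f$ orthogonal to $V$. Then $\|f-Lf\|^2=\|g\|^2+\|Lg\|^2$, and
\[
\|Lg\|^2\le\sum_sw_s(Lg)(x_s)^2\le\sum_sw_sg(x_s)^2.
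\]
Taking expectations proves (i).

In (ii), the fitted coefficients have covariance $G^{-1}\big(\sum_sw_s^2q(x_s)\psi(x_s)\psi(x_s)^\top\big)G^{-1}$. If $q\equiv\sigma^2$, this is at most $(2\sigma^2/r)G^{-1}\preceq(2\sigma^2/r)I$. If $V=V_T$, then $|\psi|^2\le\kappa T$, and the trace is at most $(2\kappa T/r)\sum_sw_sq(x_s)$. Taking expectations proves (ii). \qed

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

\emph{Upper bounds.} The designs of \S\ref{sec:upper} do not depend on $\Y$ or $\delta$, and the error bounds there are linear in $\|Q_t\Y\|^2$ and $\|Q_t\delta\|^2$. We may therefore average them over these fields. In (ii), the total simulation error $\eta_i+\chi_j$ has profile $c+e\le2c$, so the upper bound follows. Some realization of the randomized design is at least as good as the average, and on it the posterior mean is the best predictor.

For (i), note that the proofs for $\cC$ and $\cA$ use only that the spaces $V_t$ are nested with $\dim V_t\le t$. Interleave the ordered eigenfunctions of the four fields, and let $V_t$ be the span of the first $t$ of them. The four fields then have profiles $a(\lfloor t/4\rfloor),\dots,e(\lfloor t/4\rfloor)$. Multiply $u$, $T$, $|\cD|$ and $\ell$ by four. Each term of \eqref{eq:Phi} grows by at most a constant factor, because
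\[
\sum_{t<4T}\sqrt{\frac{c(\lfloor t/4\rfloor\vee u)}{t+1}}\le4\sum_{t<T}\sqrt{\frac{c(t\vee u)}{t+1}}.
\]

\emph{Lower bound.} Consider the Gaussian instance of \S\ref{sec:lower}, whose Bayes risk is at least $7\tau/16$. By \eqref{eq:prior}, $ip_i\le\tau$. For $i\le r$ this is less than $b(i-1)$ in Case 1 and less than $a(i-1)$ in the other cases. Also $i\nu_i\le e(i-1)$ in Case 3 and $i\nu_i\le c(i-1)$ in Case 4; for $\cA(N)$ this follows from \eqref{eq:abel}. The eigenvalue condition now shows that each $p_i$ and $\nu_i$ is at most $A$ times the corresponding eigenvalue of the given model.

Multiply all fields and observation errors of the given model by $\sqrt A$, which multiplies $R^{\mathrm G}$ by $A$. Each of them is then distributed as its counterpart in the instance plus an independent Gaussian remainder. Any procedure for the scaled model yields one for the instance, in the same class and with the same risk. It generates the remainders itself, adds them to the outputs, and subtracts the remainder of $\Z$ from its prediction. Hence $A\,R^{\mathrm G}(\cD,\ell)\ge7\tau/16$, where $\tau=\Phi(K\cD,K\ell)/100$. Since $\Phi$ is nonincreasing in $|\cD|$ and $\ell$, we may enlarge $K$ to conclude. \qed

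\section{Proof of Theorem~\ref{thm:adapt}}\label{app:adapt}

Compute $D_1,\dots,D_J$ as in \eqref{eq:levels}, with $n_j=\lceil N/(2^{j-1}J)\rceil$. This takes at most $12(N+2^J)\le36N$ runs. Fix $u$ and $T$, and let $h$ and $\widehat\Y=D_1+\dots+D_h$ be as in \eqref{eq:levels}. By \eqref{eq:B},
\[
\sum_{j\le h}\frac{c_j}{n_j}\le\frac JN\sum_{j\le h}2^{j-1}c_j\le\frac{JB^2}N\le4J\Psi_\cA(u,T).
\]
Let $W_t=V_t+\operatorname{span}(D_1,\dots,D_J)$. Since $\rho\widehat\Y\in W_0$, \eqref{eq:sim} and \eqref{eq:var} give
\begin{equation}\label{eq:dist}
\E\dist^2(\Z,W_u)\le2\|Q_u(\Z-\rho\Y)\|^2+2\rho^2\left(\frac{20\,e(u)}m+18\,a(T)+144J\Psi_\cA(u,T)\right).
\end{equation}

Given the runs, take the fit $L$ for $W_\ell$ with $r=\ell+J$, and observe the real system at its points. Given also these points, the fitted function is $f+w$. Here $f=L\Z$, and $w$ is centered Gaussian with covariance at most $vI$, where $v=2\sigma^2/\ell$.

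Split $W_\ell$ into orthogonal blocks. The first is $W_0$, and the others are $W_{\min(t_j,\ell)}\ominus W_{\min(t_{j-1},\ell)}$ for $1\le j\le J'=\lceil\log_2(\ell+1)\rceil$. On a block of dimension $p$, apply $S=I-\Pi$ to the fitted function, where $\Pi$ is the metric projection onto the ball of radius $\sqrt{pv}$. Let $\widehat\Z$ be the sum of the results. This procedure does not depend on $\rho$, $u$ or $T$.

Let $f',w'$ be the components of $f,w$ in a block. Since $\Pi$ is bounded by $\sqrt{pv}$ and is nonexpansive,
\[
\|S(f'+w')-f'\|\le\min\left\{\|w'\|+\sqrt{pv},\ \|f'\|+(\|w'\|-\sqrt{pv})_+\right\}.
\]
We have $\E\|w'\|^2\le pv$, and $\operatorname{Var}\|w'\|\le v$ by the Gaussian Poincar\'e inequality. So the conditional mean squared error on the block is at most $\min\{4pv,\,2\|f'\|^2+2v\}$.

Let $j$ be the least index with $t_j\ge u$, so that $t_j\le2u$. Use the first bound on the blocks up to $j$ and the second on the rest. Conditionally,
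\[
\E\|\widehat\Z-f\|^2\le4v(J+2u)+2vJ'+2\dist^2(f,W_u).
\]
Finally, $\dist(f,W_u)\le\|f-\Z\|+\dist(\Z,W_u)$, and $\E\|f-\Z\|^2\le9\,\E\dist^2(\Z,W_u)$ by Lemma~\ref{lem:ls}(i). Combining these bounds with \eqref{eq:dist} proves the theorem. \qed

\end{document}
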